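# Lower Bounds for Distance-Based Online Multiclass Learning via Nearly Coincident Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification when the labels come from an unknown nearest neighbor partition with $k$ centers in the unit ball of $\mathbb R^d$, and a guess costs the Euclidean distance from the query to the guessed region. Guruganesh, Liu, Schneider and Wang bounded a related, regret-based loss independently of the number of rounds, and asked what can be guaranteed for distance itself. We prove lower bounds for this problem and show that they are optimal or nearly so. Two centers can be learned with total loss $O(\sqrt d)$, but three require $\Theta(d)$. The optimal loss is $\Theta(kd)$ for $3\le k\le d/\log d$ and $\Theta(kd\log k)$ for $d^{1+\varepsilon}\le k\le 2^d$. Over $T\ge (kd)^2$ rounds it is $k\sqrt{d\min\{d,k+\log T\}}$ up to a factor $k^{o(1)}$, for all $3\le k\le 2^d$. The constructions use clusters of centers to simulate decision trees, into which we encode tournaments, binary searches and tensor codes.

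## 1 Introduction

An online classifier that sees queries arbitrarily close to a decision boundary can be made to err indefinitely. The usual remedy is to assume a margin. Guruganesh, Liu, Schneider and Wang [GLSW21] proposed instead to charge each guess by how far the query would have to move for that guess to be right. They showed that a hyperplane in $\mathbb R^d$ can be learned with total distance $O(d\log d)$, however many queries arrive. For general convex regions in dimension at least five, they showed that the loss grows polynomially with the number of queries.

Nearest neighbor partitions lie between these two cases. Here [GLSW21] obtain a bound of $O(k^2d\log d)$ for $k$ centers, but for a different loss: the *regret*, which compares the query's similarity to the guessed center with its similarity to the best one. Their last appendix explains why. The distance to a region is discontinuous in the centers, since two nearby centers can exchange their regions by moving very little. They leave guarantees for the distance-based loss as an open question.

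In this paper we determine what this discontinuity costs. Once a third center is present, distance is polynomially more expensive than regret. Its optimal rate also depends on the horizon and on the number of centers in a different way.

### 1.1 Our Results

Let $\mathcal L(k,d,T)$ be the optimal expected total distance loss over $T$ rounds, and let $\mathcal L(k,d)=\mathcal L(k,d,\infty)$. Our main contribution consists of three lower bounds (Theorems 6, 7 and 8). They hold for randomized learners with unlimited computation, against an oblivious adversary. An upper bound (Theorem 10) shows how close they are to the truth.

#### 1.1.1 Learning a Few Centers

For two centers, a theorem of Sakaue [Sak26] gives $\mathcal L(2,d)=O(\sqrt d)$; see Section 1.2. This improvement on [GLSW21] does not survive the addition of one center.

**Theorem 1 (Restatement of Corollary 11(a)).** *Let $k\ge3$ and $(kd)^2\le T\le\infty$. If $k\log k\le\min\{d,\log T\}$, then*
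$$\mathcal L(k,d,T)=\Theta\Big(k\sqrt{d\min\{d,\log T\}}\Big).$$
*In particular, $\mathcal L(3,d)=\Theta(d)$.*

In the hard instance, only two labels ever appear as feedback. The other centers sit next to one of these two and take over parts of its region, without ever being nearest to a query.

#### 1.1.2 Learning Many Centers

Once $k$ is much larger than $d$, the loss exceeds the number $kd$ of parameters.

**Theorem 2 (Restatement of Corollary 11(b)).** *For $3\le k\le 2^d$,*
$$\Omega\big(kd\log(2+k/d)\big)\le\mathcal L(k,d)\le O\big(kd+k\min\{k,d\}\log k\big).$$
*Thus $\mathcal L(k,d)=\Theta(kd)$ if $k\log k\le d$, and $\mathcal L(k,d)=\Theta(kd\log k)$ if $k\ge d^{1+\varepsilon}$ for a fixed $\varepsilon>0$.*

#### 1.1.3 Learning over Short Horizons

Theorem 1 might suggest that the loss is about $k\sqrt d$ unless the horizon is very long. In fact, a further factor of almost $\sqrt{\min\{k,d\}}$ can be forced in polynomially many rounds.

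**Theorem 3 (Restatement of Corollary 11(c)).** *Let $3\le k\le2^d$ and $(kd)^2\le T\le\infty$, and put $F=k\sqrt{d\min\{d,k+\log T\}}$. Then*
$$\Omega\big(F\cdot k^{-O(1/\log\log k)}\big)\le\mathcal L(k,d,T)\le O(F\log k).$$

Two gaps remain. One is the factor $k^{o(1)}$ in Theorem 3. The other is a factor of at most $O(\log d)$ in Theorem 2 when $d/\log d\le k\le d^{1+o(1)}$. Our learner is not computationally efficient, and our lower bounds do not address well-separated centers.

### 1.2 Comparison with Regret-Based Losses

The best known bounds on regret come from *contextual recommendation*, also called online inverse linear optimization [GGK+21]. There a learner picks an action from a given set and is then shown the action that maximizes a hidden linear utility. Suppose that the actions and the utility vector lie in the unit ball of $\mathbb R^n$. Total regret $O(n)$ was obtained in [Dew26, CGG+26], and Sakaue [Sak26] achieved the optimal expected regret $O(\sqrt n)$ for every horizon (see also [GGL+26]).

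This has two consequences for our setting.

- With two centers, take the normalized coefficients of their bisector as the utility and $\pm(q,1)$ as the actions. Regret is then twice the distance loss, so $\mathcal L(2,d)=O(\sqrt d)$.
- With $k$ centers, take the utility $(x_i,\|x_i\|^2)_{i\le k}$ and the actions $e_i\otimes(2q,-1)$. The utility has norm $O(\sqrt k)$ and dimension $k(d+1)$, so the regret in squared Euclidean distance is $O(k\sqrt d)$.

By Theorem 2, on the same partitions and with the same feedback, distance costs a factor $\Omega(\sqrt d)$ more than this regret for every $3\le k\le2^d$.

**Related work.** The closest lower bounds we know are the $\Omega(\sqrt d)$ bound for linear utilities [STBO25] and the bound for convex regions in [GLSW21]. From the latter we take the idea of placing randomly labelled queries along a separating hyperplane. That construction uses regions whose complexity grows with $T$, whereas ours have fewer than $k$ facets.

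Intersections of $k$ halfspaces have VC dimension $\Theta(kd\log k)$ for $d\ge4$ [CMK19]; see [Ant26] for nearest neighbor rules. Shattering alone gives no lower bound here, since a misclassified point may be arbitrarily close to the guessed region. The difference between being near a polyhedron and being near each of its halfspaces is studied in [GKKN18].

Several of our tools are borrowed. Daniely, Sabato and Shalev-Shwartz [DSS12] showed that multiclass linear classifiers can approximate the labels of a tree of halfspaces. Lemma 4 is a version for Euclidean centers that also controls distances to regions. Realizing random labels by binary search is classical [Lit88], and knockout adversaries are familiar from online load balancing [ANR95]. The polyhedra of Section 4 adapt the relaxation used in linear programming decoding [FWK05]. The weight update in our upper bound comes from [JLB+25], and its use across scales comes from [Dew26].

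## 2 Model

**Notation.** Norms are Euclidean and $B_d$ is the closed unit ball of $\mathbb R^d$. Logarithms are base 2, and implicit constants are absolute. We write $\overline{\operatorname{dist}}(u,S)=\min\{1,\operatorname{dist}(u,S)\}$, which equals $1$ when $S$ is empty.

### 2.1 Nearest Neighbor Partitions with Distance Loss

Distinct hidden centers $x_1,\dots,x_k\in B_d$ define the regions
$$R_i=\{q\in\mathbb R^d:\|q-x_i\|\le\|q-x_j\|\text{ for all }j\}.$$
In round $t$ the learner sees $q_t\in B_d$, guesses $I_t\in[k]$, and is told a label $I_t^*$ with $q_t\in R_{I_t^*}$. Its loss is $\operatorname{dist}(q_t,R_{I_t})\le2$, which is not revealed. This is the loss defined in the last appendix of [GLSW21].

The quantity $\mathcal L(k,d,T)$ is the infimum, over randomized learners, of the worst-case expected total loss on sequences of at most $T$ queries.

For $k\ge2$ we always have $\mathcal L(k,d,T)\ge3/8$. To see this, place a uniformly chosen center at $e_1$, place the others between $-e_1$ and $-e_1/2$, and query $e_1$. When proving an $\Omega(\cdot)$ bound, we may therefore ignore parameters for which the bound is at most a constant.

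### 2.2 The Tree Game

It is easier to describe our instances as decision trees. A *tree* on $\mathbb R^n\times\mathbb R^h$ is a rooted binary tree whose internal nodes carry affine tests $g(u,z)\ge0$ and whose leaves carry distinct labels from $[k]$. A point receives the label of the leaf it reaches.

Let $P_i$ be the polyhedron given by $g\ge0$ for the tests passed, and $g\le0$ for the tests failed, on the way to leaf $i$. If no leaf has label $i$, let $P_i=\emptyset$. The *shadow* $S_i$ is the projection of $P_i$ onto the $u$-coordinates.

In the *tree game*, the learner sees a query $(u_t,z_t)$ with $\|u_t\|\le2$, guesses $I_t$, and is told the query's label. It loses $\overline{\operatorname{dist}}(u_t,S_{I_t})$. A *random instance* is a finitely supported distribution over pairs consisting of a tree and a nonempty sequence of at most $T$ queries. A label is *live* if some query receives it in some pair of the support.

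**Lemma 4.** *Let $n+h\le d-1$. Suppose that on some random instance, every deterministic learner that guesses only live labels has expected total loss at least $\Lambda$. Then $\mathcal L(k,d,T)\ge\Lambda/40$.*

The idea is that splitting a center into two very close copies cuts its region along a hyperplane and barely affects the rest of the partition. The proof is in Appendix A.

All our trees have the same kind of root. Given signs $y_1,\dots,y_M$, put
$$\zeta_t=\sum_{t'<t}y_{t'}2^{-t'},\qquad \zeta^*=\sum_{t'\le M}y_{t'}2^{-t'}.\tag{1}$$
Then $\zeta_t$ depends only on $y_{<t}$, and $\zeta^*-\zeta_t$ is nonzero with sign $y_t$. We give query $t$ a $z$-coordinate $\zeta=\zeta_t$ and test $\zeta^*-\zeta\ge0$ at the root. Calling the two subtrees *side $+1$* and *side $-1$*, query $t$ goes to side $y_t$.

**Lemma 5.** *Let $n\le d-2$ and $M\le T$. Let $y$ be uniform in $\{\pm1\}^M$, and let $u_t\in2B_n$ be a function of $y_{<t}$. Suppose that for each $y$ and each $s\in\{\pm1\}$, the set $K^s=K^s(y)\subseteq\mathbb R^n$ is defined by at most $k-2$ affine inequalities and contains every $u_t$ with $y_t=s$. Then*
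$$\mathcal L(k,d,T)\ge\frac1{80}\sum_{t=1}^M\mathbb E\,\min_{s}\ \mathbb E\big[\,\overline{\operatorname{dist}}(u_t,K^s)\mid y_{<t}\big].$$

*Proof.* Name two of the labels $+1$ and $-1$, and draw a uniform sign $s$ independently of $y$. Use the queries $(u_t,\zeta_t)$ and the root described above. Side $-s$ is a single leaf with label $-s$. Side $s$ tests the inequalities of $K^s$ in turn. Passing all of them leads to label $s$, and each failure leads to its own leaf, which gets one of the other $k-2$ labels.

Query $t$ receives label $y_t$, so only $\pm1$ are live. A deterministic learner's guess $I_t\in\{\pm1\}$ is a function of $y_{<t}$. Conditionally on $y$, we have $s=I_t$ with probability $1/2$, and in that case $S_{I_t}\subseteq K^{I_t}$. Now apply Lemma 4. ∎

## 3 Lower Bounds for Nearest Neighbor Partitions

### 3.1 A Few Centers: Knockout Tournaments

We first explain the case $k=3$, where each $K^s$ is one halfspace. Exponentially many candidate normal vectors play a knockout tournament. Each query violates the halfspaces of exactly two candidates, and its label eliminates one of them. The learner cannot guard against both, and it pays for about half of the matches played by the eventual champion. Over a shorter horizon, we run several smaller tournaments in orthogonal subspaces and add up their champions.

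**Theorem 6.** *If $3\le k\le d$ and $T\ge(kd)^2$, then $\mathcal L(k,d,T)=\Omega\big(k\sqrt{d\min\{d,\log T\}}\big)$.*

*Proof.* We may assume that $d$ is large. Set
$$H=\Big\lfloor\min\Big\{\frac{\log T}2,\frac d{1000}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{d-2}{768H}\Big\rfloor .$$
Then $H\ge\log k$, $m\ge1$ and $m=\Theta(d/H)$. Let $\mathbb R^n$ be the orthogonal sum of $m$ blocks of dimension $768H$. By Hoeffding's inequality for random sign vectors, each block contains $2^{3H}$ unit vectors whose pairwise inner products lie in $[-1/8,1/8]$.

For each $j\in[k-2]$ and each block $b$, create a tournament with $2^H$ players. Give every player $a$ two vectors $v_a^+,v_a^-$ from the family in block $b$, using no vector twice. This is possible because $2k\cdot2^H\le2^{3H}$.

Play the tournaments one after another, stage by stage, with one round per match. The query for a match between a left player $a$ and a right player $a'$ is
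$$u_t=v_a^++v_{a'}^-.$$
Player $a$ advances if $y_t=-1$, and player $a'$ advances if $y_t=+1$. There are at most $kd2^H\le T$ rounds. Writing $c(j,b)$ for the champion of tournament $(j,b)$, define
$$w_j^s=\sum_{b=1}^m v^s_{c(j,b)},\qquad K^s=\{u:\langle w_j^s,u\rangle\le1/4\text{ for all }j\in[k-2]\}.$$
Note that $\|w_j^s\|=\sqrt m$.

Consider the match above, played in block $b$. We have $\langle w_j^+,u_t\rangle\le1/4$ unless $a=c(j,b)$. If $a=c(j,b)$, then $y_t=-1$ and $\langle w_j^+,u_t\rangle\ge7/8$. Hence $K^+$ contains all queries with $y_t=+1$, and $\operatorname{dist}(u_t,K^+)\ge5/(8\sqrt m)$ whenever $a$ is a champion. The symmetric statements hold for $K^-$ and $a'$.

The stage with $2^l$ players has $2^{l-1}$ matches. Given the past, each participant in such a match becomes champion with probability exactly $2^{-l}$. Every stage of every tournament therefore contributes at least $5/(16\sqrt m)$ to the sum in Lemma 5. The sum is at least
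$$(k-2)\,mH\cdot\frac5{16\sqrt m}=\Omega\big(k\sqrt{dH}\big).\qquad∎$$

### 3.2 From a Few to Many Centers

With more centers, we can let many regions share the same facets. The queries aimed at one region inspect a single coefficient of each facet at a single magnitude. Together, the regions support a binary search on every coefficient, and each step of each search costs a constant.

**Theorem 7.** *If $3\le k\le2^d$ and $T\ge(kd)^2$, then $\mathcal L(k,d,T)=\Omega\big(k\min\{k,d\}\log(2+k/d)\big)$.*

*Proof.* We may assume $k,d\ge20$. Set
$$w=\lfloor k/20\rfloor,\quad m=\lfloor\min\{k,d\}/20\rfloor,\quad H=\lfloor\log(1+w/m)\rfloor,\quad n_0=\lfloor d/4\rfloor .$$
Then $H=\Omega(\log(2+k/d))$. A *site* is a pair $(b,i)\in[m]\times[2^H-1]$. There are at most $w$ sites.

Since $n_0-1\ge d/8$, a volume argument gives $2^d$ points in $B_{n_0-1}$ at pairwise distance at least $2^{-8}$. Lifting them to a hemisphere gives at least $k$ unit vectors in $\mathbb R^{n_0}$ with pairwise inner products at most $1-2\gamma$, where $\gamma=2^{-18}$. From these choose distinct vectors $v_j$ for $j\in[w]$, and distinct vectors $v'_{b,i}$ for the sites.

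*The queries.* For $j\in[w]$ and $b\in[m]$, draw $\theta_{jb}$ independently and uniformly from $\{\frac12,\frac32,\dots,2^H-\frac12\}$. Find these numbers one after another by binary search. This takes $M=wmH\le T$ comparisons, whose outcomes are independent uniform signs.

Suppose that comparison $t$ is between $\theta_{jb}$ and the integer $i$, with outcome $y_t=\operatorname{sign}(\theta_{jb}-i)$. Query $t$ is
$$u=(u^{(1)},u^{(2)})=(v_j,v'_{b,i}),\qquad z=(z^+,z^-,\zeta)=(4^{-i}e_b,\,4^{i}e_b,\,\zeta_t),$$
with $\zeta_t$ as in (1). It depends only on $y_{<t}$, and its dimension is $2n_0+2m+1\le d-1$.

*The tree.* Below the root, side $s$ performs the following tests.

1. It checks that $z_b^s\ge0$ for each $b\in[m]$, and that for each $j\in[w]$,
$$\langle v_j,u^{(1)}\rangle\le1-2\gamma+2\gamma\sum_{b}4^{s\theta_{jb}}z_b^s.\tag{2}$$
2. It goes through the sites until it finds one with $\langle v'_{b,i},u^{(2)}\rangle\ge1$.
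3. For that site, it checks that $\sum_{b'\ne b}z^s_{b'}\le0$ and that $z_b^s\le4^{-si}$. It then outputs the label $(s,b,i)$.

Each failed check, and the failure to find a site, leads to a leaf with a label of its own. The tree has at most $2(m+4w+1)\le k$ leaves. We name them in the same way for every $y$.

*The loss.* Consider query $t$, with indices $j,b,i$. It goes to side $s=y_t$, where $s(\theta_{jb}-i)\ge1/2$. So the right side of (2) for this $j$ is at least $1+2\gamma$. For every other index, the left side of (2) is at most $1-2\gamma$. The remaining tests are immediate, and the query receives the label $(y_t,b,i)$. In particular, every live label has the form $(s,b',i')$.

If $(b',i')\ne(b,i)$, the test in step 2 shows that the shadow of $(s,b',i')$ is at distance at least $2\gamma$ from $u_t$.

Now take the label $(s,b,i)$ with $s=-y_t$. On its polyhedron, $z^s_{b'}=0$ for $b'\ne b$ and $z_b^s\le4^{-si}$. Since $s(\theta_{jb}-i)\le-1/2$, inequality (2) gives $\langle v_j,u^{(1)}\rangle\le1-\gamma$ there. This shadow is therefore at distance at least $\gamma$ from $u_t$.

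Thus every wrong live guess costs at least $\gamma$. Each guess is wrong with probability at least $1/2$, so Lemma 4 gives $\mathcal L(k,d,T)\ge\gamma wmH/80$. ∎

## 4 Lower Bounds over Short Horizons

When $k\ll d$ and $T$ is polynomial, the bounds above give only about $k\sqrt d+k^2$. To improve on them, recall how a halfspace forces loss $\sqrt d$: its normal stores one random bit per coordinate, and each bit is worth a distance of $1/\sqrt d$.

With $k$ facets we can store about $k$ bits per coordinate. We store them in an error-correcting code, arranged so that overturning one bit requires changing a large part of the codeword. This raises the value of each bit to almost $\sqrt{k/d}$.

**Theorem 8.** *If $3\le k\le d$ and $T\ge(kd)^2$, then $\mathcal L(k,d,T)=\Omega\big(k^{3/2-O(1/\log\log k)}\sqrt d\big)$.*

For bounded $k$ this follows from Theorem 6, so we assume that $k$ is large.

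### 4.1 The Code and the Polyhedra

Let $D$ be the largest multiple of $8$ that is at most $\sqrt{\log k}$. Let $p$ be the largest integer with $N:=D^p\le k/2^D$. Then
$$N\ge\frac k{D2^D},\qquad 1\le p=O\Big(\frac{\log k}{\log\log k}\Big).\tag{3}$$

Choose $G\in\mathbb F_2^{(D/8)\times D}$ with distinct nonzero columns, such that every nontrivial sum of rows has weight at least $D/4$. A random matrix fails these conditions with probability at most $D^22^{-D/8}+2^{D/8}e^{-D/8}<1$.

Let $C_0$ be the row space of $G$, and let $C$ be the row space of $G^{\otimes p}$. We write codewords with entries $\pm1$, so that a word of $C$ is a function $\sigma:[D]^p\to\{\pm1\}$. We use three properties of $C$.

- The restriction of a codeword to an axis-parallel line lies in $C_0$.
- The dimension of $C$ is $N/8^p$. Hence there is a set $J$ of $N/8^p$ coordinates such that restriction is a bijection $C\to\{\pm1\}^J$.
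- The coordinates of a uniform codeword are uniform and pairwise independent, because the columns of $G^{\otimes p}$ are distinct and nonzero.

Let $m=\lfloor d/2\rfloor$, so that $m\ge N$ and $m+|J|\le d-2$. Draw independent uniform codewords $\sigma_1,\dots,\sigma_m\in C$. There is one round for each $(b,a)\in[m]\times J$, with
$$u_t=(e_b,e_a)\in\mathbb R^m\times\mathbb R^J,\qquad y_t=\sigma_b(a).$$
There are at most $kd$ rounds. The signs $y_t$ are independent and uniform, and together they determine the codewords.

We regard $\mu\in\mathbb R^m$ as a signed measure on the chosen codewords. For a property $E$ of codewords, let $\mu[E]$ be the sum of $\mu_b$ over those $b$ for which $\sigma_b$ has $E$. Define $K^s$ to be the set of $(\mu,\xi)\in\mathbb R^m\times\mathbb R^J$ satisfying
$$\sum_b\mu_b\le1,\qquad \mu[\sigma|_\lambda=c]\ge0,\qquad \xi_a\le\mu[\sigma(a)=s]$$
for all axis-parallel lines $\lambda$, all $c\in C_0$ and all $a\in J$.

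Since $p\le\log k\le(D+8)^2$, the number of inequalities is at most $N(p2^{D/8}+2)\le N2^D-2\le k-2$. If $\sigma_b(a)=s$, then $(e_b,e_a)$ satisfies all of them. The hypotheses of Lemma 5 therefore hold.

### 4.2 Distance to the Wrong Polyhedron

Let $\kappa_b\in\mathbb R^m$ be the vector with entries $\kappa_b(b')=\langle\sigma_b,\sigma_{b'}\rangle/N$. Note that $\kappa_b(b)=1$.

**Lemma 9.** *If $\sigma_b(a)=-s$, then $\operatorname{dist}\big((e_b,e_a),K^s\big)\ge4^{-p}/\|\kappa_b\|$.*

*Proof.* Let $(\mu,\xi)\in K^s$ be at distance $\Delta$ from $(e_b,e_a)$. For $v\in[D]^p$, put $\omega(v)=\mu[\sigma(v)\ne\sigma_b(v)]$.

Fix a line $\lambda$ through $v$, and let $c_0=\sigma_b|_\lambda$. The numbers $\mu[\sigma|_\lambda=c]$ are nonnegative, and every $c\in C_0\setminus\{c_0\}$ differs from $c_0$ on at least a quarter of $\lambda$. Hence
$$\omega(v)\le\sum_{c\ne c_0}\mu[\sigma|_\lambda=c]\le\frac4D\sum_{v'\in\lambda}\omega(v').$$
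Applying this along each of the $p$ axes in turn gives $\omega(a)\le 4^pN^{-1}\sum_v\omega(v)$. Moreover,
$$\frac1N\sum_v\omega(v)=\sum_{b'}\mu_{b'}\frac{1-\kappa_b(b')}2\le\frac12\langle\kappa_b,e_b-\mu\rangle\le\frac12\|\kappa_b\|\Delta .$$
Finally, $1-\Delta\le\xi_a\le\omega(a)$. Together these give $1\le(1+4^p\|\kappa_b\|/2)\Delta\le4^p\|\kappa_b\|\Delta$. ∎

*Proof of Theorem 8.* By pairwise independence, $\mathbb E\|\kappa_b\|^2=1+(m-1)/N\le2m/N$. So the event $Z_b$ that $\|\kappa_b\|^2>8m/N$ has probability at most $1/4$.

Put $\Delta_0=4^{-p}\sqrt{N/(8m)}\le1$. In the round $t$ belonging to $(b,a)$, Lemma 9 gives, for both signs $s$,
$$\mathbb E\big[\,\overline{\operatorname{dist}}(u_t,K^s)\mid y_{<t}\big]\ge\Delta_0\Big(\frac12-\Pr[Z_b\mid y_{<t}]\Big).$$
Each of the $mN/8^p$ rounds thus contributes at least $\Delta_0/4$ to the sum in Lemma 5. Hence $\mathcal L(k,d,T)=\Omega(32^{-p}N^{3/2}\sqrt d)$, and (3) completes the proof. ∎

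## 5 Learning Nearest Neighbor Partitions: Upper Bound

The following theorem, proved in Appendix B, shows that little room is left above these lower bounds.

**Theorem 10.** *Let $k\ge2$ and $1\le T\le\infty$, and put $r=\min\{k,d\}$ and $\tau=\min\{d,r+\log T\}$. There is a deterministic learner with total loss $O\big(r\sqrt{d\tau}+kr\log k\big)$.*

**Corollary 11.** *Let $3\le k\le2^d$ and $(kd)^2\le T\le\infty$.*

*(a) If $k\log k\le\min\{d,\log T\}$, then $\mathcal L(k,d,T)=\Theta\big(k\sqrt{d\min\{d,\log T\}}\big)$.*

*(b) $\mathcal L(k,d)$ is $\Omega(kd\log(2+k/d))$ and $O(kd+k\min\{k,d\}\log k)$.*

*(c) With $F=k\sqrt{d\min\{d,k+\log T\}}$, the loss $\mathcal L(k,d,T)$ is $\Omega(Fk^{-O(1/\log\log k)})$ and $O(F\log k)$.*

*Proof.* The upper bounds all come from Theorem 10. For (a), use $\tau\le2\min\{d,\log T\}$ and $k^2\log k\le k\min\{d,\log T\}$. For (b), use $\tau=d$. For (c), use $kr\le F$.

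For the lower bounds, if $k>d$ then (a) is vacuous, and Theorem 7 gives (b) and (c). If $k\le d$, Theorem 6 gives (a) and (b). In that case $F\le k^{3/2}\sqrt d+k\sqrt{d\min\{d,\log T\}}$, so Theorems 6 and 8 together give (c). ∎

## Appendix A: From Trees to Centers

*Proof of Lemma 4.* We first remove the restriction to live labels, and then replace each tree by a set of centers.

*Pruning.* Toss an independent fair coin. On heads, repeatedly delete a leaf whose label is not live, replacing its parent by its sibling. Every query keeps its label, so the coin has no effect on what the learner sees.

Given any deterministic learner, form a restricted learner by replacing each non-live guess with a fixed live label. A non-live guess costs $1$ on heads, and no guess ever costs more than $1$. A live guess has its original cost on tails. So the given learner's expected loss is at least half of the restricted learner's loss on the original instance, and hence at least $\Lambda/2$. By averaging, the same holds for randomized learners.

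If a label has no leaf, add the test $1\ge0$ above the root and put that label on its failing branch. Its polyhedron is still empty. We may thus assume that every tree has exactly $k$ leaves. By padding $z$, we may also assume $n+h=d-1$.

*The centers.* Choose $\eta>0$ such that $\eta\|z\|\le1/2$ for every query in the support. Map each query $(u,z)$ to $q=(u/4,\eta z,0)\in B_d$.

Let $o=e_d/2$. For $q'=(u',z',w')\in\mathbb R^d$, write $\rho=\rho(q')=1-2w'$. If node $\nu$ has the test function $g_\nu(u,z)=\langle\alpha,u\rangle+\langle\beta,z\rangle+\alpha_0$, put $a_\nu=(4\alpha,\beta/\eta,-2\alpha_0)$. For $\rho>0$ we then have
$$\langle a_\nu,q'-o\rangle=\rho\cdot g_\nu\Big(\frac{4u'}\rho,\frac{z'}{\eta\rho}\Big).\tag{4}$$

Let $|\nu|$ be the depth of $\nu$. For small $\delta>0$, define
$$x_i=o+\sum_{\nu\text{ above leaf }i}\pm\,\delta^{1+|\nu|}\big(a_\nu-2\sqrt\delta\,e_d\big),$$
with sign $+$ exactly when leaf $i$ is on the passing side of $\nu$.

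Suppose that leaves $i$ and $j$ have lowest common ancestor $\nu$, with $i$ on its passing side. Then
$$x_i-x_j=2\delta^{1+|\nu|}\big(a_\nu-2\sqrt\delta e_d+O(\delta)\big),\qquad \frac{x_i+x_j}2=o+O(\delta),$$
where the implicit constants may depend on the instance. For small $\delta$, the centers are therefore distinct and lie in $B_d$. Moreover, uniformly for $q'\in3B_d$,
$$\frac{\|q'-x_j\|^2-\|q'-x_i\|^2}{4\delta^{1+|\nu|}}=\langle a_\nu,q'-o\rangle+\sqrt\delta\,\rho(q')+O(\delta).\tag{5}$$

*Labels.* At the image of a query $(u,z)$, the right side of (5) equals $g_\nu(u,z)+\sqrt\delta+O(\delta)$. For small $\delta$, this is positive if the query passes the test and negative otherwise. So the unique nearest center is the one belonging to the query's leaf.

*Distances.* Fix a query $(u,z)$ with image $q$, and fix a label $i$. Let $\Delta=\liminf_{\delta\to0}\operatorname{dist}(q,R_i)$. The nearest points of $R_i$ to $q$ stay in $3B_d$, so they have a limit point $q'=(u',z',w')$ with $\|q'-q\|=\Delta$.

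For each $\nu$ above leaf $i$, apply (5) to $i$ and a leaf on the other side of $\nu$. In the limit, $\langle a_\nu,q'-o\rangle$ is nonnegative if $i$ is on the passing side and nonpositive otherwise.

Suppose $\Delta\le1/4$. Then $\rho\ge1/2$ and $|1-\rho|\le2\Delta$, and (4) shows that $4u'/\rho\in S_i$. Hence
$$\operatorname{dist}(u,S_i)\le\frac{\|4u'-u\|+|1-\rho|\,\|u\|}{\rho}\le16\Delta .$$
Whether or not $\Delta\le1/4$, it follows that $\Delta\ge\overline{\operatorname{dist}}(u,S_i)/16$.

There are finitely many trees, queries and labels. So a single small $\delta$ preserves all labels and gives $\operatorname{dist}(q,R_i)\ge\overline{\operatorname{dist}}(u,S_i)/20$ throughout. The map on queries does not depend on the tree. A learner for nearest neighbor partitions therefore yields a learner for the tree game with at most $20$ times its loss, and $\mathcal L(k,d,T)\ge\Lambda/40$. ∎

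## Appendix B: Omitted Proofs from Section 5

Choose an $r\times d$ matrix $U$ with orthonormal rows whose row space contains the centers. The points $X^*=(Ux_1,\dots,Ux_k)$ are distinct centers in $B_r$. Writing $R_i(X)$ for the regions of a configuration $X$, we have
$$\operatorname{dist}(q,R_i)=\operatorname{dist}\big(Uq,R_i(X^*)\big).$$
We approximate $X^*$ and $U$ separately.

### B.1 Covering the Partitions

Rounding the centers does not approximate their regions. We instead round a normalized description of each region, and count the outcomes with the following theorem [War68, PR93]: $M$ real polynomials of degree at most $D$ in $n\le M$ variables realize at most $(O(DM/n))^n$ sign vectors in $\{-,0,+\}^M$.

**Lemma 12.** *Let $r\le k$ and $0<\epsilon\le1/2$. There is a family $\mathcal N_\epsilon$ of configurations with $\log|\mathcal N_\epsilon|=O(kr\log(k/\epsilon))$ and the following property. For every configuration $X$ of $k$ distinct centers in $B_r$, some $X'\in\mathcal N_\epsilon$ satisfies*
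$$\big|\operatorname{dist}(q,R_i(X))-\operatorname{dist}(q,R_i(X'))\big|\le\epsilon\qquad\text{for all }q\in B_r,\ i\in[k].$$

*Proof.* Let $Q_i=R_i(X)\cap3B_r$. This set contains the nearest point of $R_i(X)$ to any $q\in B_r$. For $j\ne i$, the affine function $f_{ij}(v)=\|v-x_j\|^2-\|v-x_i\|^2$ is nonnegative on $Q_i$ and positive at $x_i$.

Let $c_i$ be the average of $k-1$ points of $Q_i$, one maximizing each $f_{ij}$. Then $f_{ij}(c_i)>0$, and $0\le f_{ij}\le kf_{ij}(c_i)$ on $Q_i$. Define an injective linear map $A_i:\mathbb R^r\to\mathbb R^{r+k-1}$ by
$$A_iv=\bigg(v,\ \Big(\frac{f_{ij}(c_i+v)}{f_{ij}(c_i)}-1\Big)_{j\ne i}\bigg).$$
Thus $c_i+v\in R_i(X)$ exactly when the last $k-1$ entries of $A_iv$ are at least $-1$. Let $\Pi_i=A_i(A_i^\top A_i)^{-1}A_i^\top$ be the orthogonal projection onto the image of $A_i$.

Put $\eta=\epsilon/(48k^3)$. The *signature* of $X$ lists the entries of all the $c_i$ and $\Pi_i$, rounded down to multiples of $\eta$. These entries lie in $[-3,3]$. By Cramer's rule, each is a fixed rational function of degree $k^{O(1)}$ in the $2kr$ coordinates of the $x_i$ and $c_i$, with a denominator that is positive at the configurations in question. The signature is therefore determined by the signs of $k^{O(1)}/\eta$ polynomials of degree $k^{O(1)}$. So there are $(k/\epsilon)^{O(kr)}$ signatures. Let $\mathcal N_\epsilon$ contain one configuration for each.

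Suppose that $X$ and $X'$ have the same signature, and let $c_i+v\in Q_i$. Then $\|v\|\le6$ and $\|A_iv\|\le6+k^{3/2}\le3k^2$. Also $\|\Pi_i-\Pi_i'\|_{\rm op}\le2k\eta$. Defining $v'$ by $A_i'v'=\Pi_i'A_iv$, we obtain
$$\|A_i'v'-A_iv\|\le\theta:=6k^3\eta .$$
Hence $\|v'-v\|\le\theta$, and the last $k-1$ entries of $A_i'v'$ are at least $-1-\theta$. The point $c_i'+v'/(1+\theta)$ thus lies in $R_i(X')$. Its distance from $c_i+v$ is at most $\sqrt k\,\eta+\theta+6\theta\le8\theta=\epsilon$. Exchanging the roles of $X$ and $X'$ completes the proof. ∎

### B.2 Approximating the Projection

Let $\Gamma$ be an $r\times d$ matrix of independent standard Gaussians. There is an absolute constant $C$ such that, for any sequence of at most $T$ queries,
$$\Pr\Big[\sup_t\|\Gamma q_t\|\le C\sqrt\tau\Big]\ge\frac12.\tag{6}$$
When $\tau=d$, this follows from $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt d$. Otherwise it follows from $\Pr[\|\Gamma q_t\|>\sqrt r+\lambda]\le e^{-\lambda^2/2}$ and a union bound.

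Put $\epsilon_*=C\sqrt{\tau/d}$. Let $\mathsf P_\epsilon$ be the law of $\beta\Gamma$, where $\beta=\max\{1,\epsilon/\epsilon_*\}/\sqrt d$. Define $\psi(a)=a^{-2}$ for $a\ge1$, and $\psi(a)=1+\ln(1/a)$ for $0<a<1$.

**Lemma 13.** *For any sequence of at most $T$ queries,*
$$\mathsf P_\epsilon\big\{V:\|(V-U)q_t\|\le\epsilon\text{ for all }t\big\}\ge\tfrac12\exp\big(-rd\,\psi(\epsilon/\epsilon_*)\big).$$

*Proof.* Let $E_a=\{W:\sup_t\|Wq_t\|\le a\}$. By (6), $\mathsf P_\epsilon(E_{\max\{\epsilon,\epsilon_*\}})\ge1/2$. The Gaussian density decreases along rays, so rescaling gives
$$\mathsf P_\epsilon(E_\epsilon)\ge\tfrac12\min\{1,\epsilon/\epsilon_*\}^{rd}.$$
Since $E_\epsilon$ is symmetric and $\|U\|_F^2=r$, the usual Gaussian shift computation gives
$$\mathsf P_\epsilon(U+E_\epsilon)=e^{-r/(2\beta^2)}\int_{E_\epsilon}\cosh\frac{\langle U,W\rangle}{\beta^2}\,d\mathsf P_\epsilon(W)\ge e^{-r/(2\beta^2)}\,\mathsf P_\epsilon(E_\epsilon).$$
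Finally, $r/\beta^2=rd\min\{1,\epsilon_*^2/\epsilon^2\}$. ∎

### B.3 Algorithm

*Proof of Theorem 10.* Let $\epsilon_j=2^{-j}$ for $j\ge1$. An *expert* is a triple $e=(j,V,X')$. Under the prior $\pi$, the scale $j$ has probability $2^{-j}$. Given $j$, the matrix $V$ has law $\mathsf P_{\epsilon_j}$, and $X'$ is independent and uniform in $\mathcal N_{\epsilon_j}$. On query $q$, the expert approves the labels in
$$Y_e(q)=\{i:\operatorname{dist}(Vq,R_i(X'))\le2\epsilon_j\}.$$

Every expert starts with weight $1$. In round $t$, the learner guesses a label $I_t$ whose approving experts have the largest total weight, integrated against $\pi$. It then multiplies the weight of each expert $e$ by
$$1+\mathbf 1[I_t^*\in Y_e(q_t)]-\mathbf 1[I_t\in Y_e(q_t)].$$
By the choice of $I_t$, the total weight never increases, so it stays at most $1$.

Fix the query sequence. Let $\mathcal G_j$ consist of the experts of scale $j$ for which $X'$ is the approximation of $X^*$ from Lemma 12 and $V$ lies in the set of Lemma 13. Distance to a set is $1$-Lipschitz, so every such expert satisfies
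$$\big|\operatorname{dist}(Vq_t,R_i(X'))-\operatorname{dist}(q_t,R_i)\big|\le2\epsilon_j\qquad\text{for all }t,i.$$
It therefore always approves $I_t^*$, and its weight never falls. In a round with loss greater than $4\epsilon_j$, it does not approve $I_t$, and its weight doubles.

If $M_j$ is the number of these rounds, then $2^{M_j}\pi(\mathcal G_j)\le1$. Lemmas 12 and 13 now give
$$M_j=O\big(kr(j+\log k)+rd\,\psi(\epsilon_j/\epsilon_*)\big).$$
Every positive loss lies in some interval $(4\epsilon_j,8\epsilon_j]$, so the total loss is at most $8\sum_j\epsilon_jM_j$. Summing separately over $\epsilon_j\ge\epsilon_*$ and $\epsilon_j<\epsilon_*$ shows that $\sum_j\epsilon_j\psi(\epsilon_j/\epsilon_*)=O(\epsilon_*)$. The total loss is therefore
$$O(kr\log k+rd\,\epsilon_*)=O\big(kr\log k+r\sqrt{d\tau}\big).\qquad∎$$
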